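\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LM}{\textup{\textsc{LocMin}}}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Complexity Dichotomy for Local Minimizers in Sparse Linear Regression with Generalized Elastic-Net Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized elastic net combines an $\ell_r$-norm loss, chosen to suit the noise, with a ridge penalty and an $\ell_q$ penalty, where $0<q<1$. The model is nonconvex, so algorithms aim at a local solution that is no worse than their starting point. We determine the losses for which such a local minimizer can be computed efficiently. For every rational $r\ge1$ other than $2$, and for $r=\infty$, the task is PLS-hard, that is, at least as hard as every polynomial local search problem. This holds for every rational $q$ and every fixed pair of tuning parameters, with or without the ridge term. For $r=2$ we give an algorithm whose running time is polynomial in the size of the data and the number of digits requested, with an arbitrarily small backward error in the tuning parameters. Hence the Euclidean loss is the only tractable member of the family, unless all of PLS can be solved in polynomial time. For $r=1$ and $r=\infty$ we also show that generalized first-order stationary points, the target of iterative reweighted methods, are CLS-hard to compute.
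\end{abstract}

\noindent\textbf{Keywords:} Sparse linear regression, Generalized elastic-net penalty, Local minimizer, Polynomial local search, Computational complexity

\section{Introduction}

We study the sparse linear model
$$
y=X\underline\beta+\varepsilon ,
$$
with response $y\in\R^n$, design $X=[X_1,\dots,X_p]\in\R^{n\times p}$ and noise $\varepsilon$. The Lasso \cite{lasso} estimates $\underline\beta$ by least squares with an $\ell_1$ penalty, and the elastic net \cite{net} adds a ridge term. Ding, Yao, Li and Xiao \cite{ding} replace the $\ell_1$ penalty by an $\ell_q$ penalty with $0<q<1$, and let the loss depend on the noise:
\begin{equation}\label{model}
\min_{\beta\in\R^p}\Big\{F(\beta):=\|X\beta-y\|_r+\lambda_2\|\beta\|_2^2+\lambda_1\|\beta\|_q^q\Big\}.
\end{equation}
They recommend $r=1$ for heavy tails, $r=2$ for Gaussian noise of unknown variance, and $r=\infty$ for uniform noise. Extending the work of Lu \cite{lu}, they prove that the accumulation points of a reweighted $\ell_1$ scheme are generalized first-order stationary points. Their argument is the same for the three losses and gives no bound on the running time.

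Global minimization of such models is strongly NP-hard for a wide class of losses, including all the powers $\|X\beta-y\|_r^r$ \cite{cgwy,cgwwyy}. The realistic aim is therefore a local minimizer. The origin is always one, so some requirement of quality is needed. A minimal requirement, met by every descent method, is that the answer be no worse than a given starting point, such as the Lasso estimate. We ask whether such a local minimizer can be found in polynomial time, and whether the freedom to choose $r$ has a computational price.

The existing results on $\ell_q$ models are encouraging. The local minimizers of $\|\beta\|_q^q$ on an affine space are its basic solutions, which are easy to find \cite{gjy}. For smooth losses, an approximate scaled second-order point can be reached in $O(\epsilon^{-3/2})$ iterations \cite{bcy}, and a bound $O(\epsilon^{q-4})$ is known for KKT points of composite models on polyhedra \cite{lmdz}. For least squares, Ge, He and He \cite{ghh} reach an $\epsilon$-KKT point in $O(\log\epsilon^{-1})$ iterations, with a constant that depends on the data. Negative results are known for more expressive problems, such as local minimizers and KKT points of quadratic programs \cite{az1,qp} and second-order points of general constrained problems \cite{kpp}. They do not transfer directly to \eqref{model}. This model has no constraints, its only nonconvex term is a fixed separable function, and that term creates easy local minimizers on coordinate subspaces.

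In this paper we answer the question for the whole family (Theorem \ref{main}). The task is PLS-hard for every $r\ne2$, however close $r$ is to $2$, and it is solvable in polynomial time for $r=2$.

The reason for the exception is geometric. The Euclidean loss is a minimum of quadratics over one parameter. Inside an orthant, a quadratic plus the penalty has a concave second derivative along every line, so it is strictly convex on a single convex region. Any other exponent $1<r<\infty$ allows us to build a nearly flat circular valley, which can store a bit and let it flip. With polynomially many observations our valleys are flat only to inverse polynomial accuracy, whereas hard local search instances have exponentially varying weights. We overcome this with a local search problem that stays hard under a relative error at each variable. The losses $r=1$ and $r=\infty$ need a separate construction. It also shows that minimizing $\|\beta\|_q^q$ locally over a polytope is PLS-hard, in contrast with the affine case of \cite{gjy}.

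The paper proceeds as follows. Section \ref{prop} states the main theorem and proves two auxiliary results. Section \ref{hard} gives the reductions for $r\ne2$, and Section \ref{alg} gives the algorithm for $r=2$. Section \ref{con} contains our conclusions.

\section{Some basic properties}\label{prop}

\subsection{Preliminaries and the main theorem}

The exponents $q\in(0,1)$ and $r\in[1,\infty]$ are fixed, and rational when finite. For $\kappa>0$ let
$$
F_\kappa(\beta):=\kappa\|X\beta-y\|_r+\lambda_2\|\beta\|_2^2+\lambda_1\|\beta\|_q^q .
$$
Up to a positive factor, this is $F$ with both tuning parameters divided by $\kappa$.

\begin{definition}\label{def}
The input of $\LM(r,q)$ consists of rational $X$, $y$, $\lambda_1>0$, $\lambda_2\ge0$, $\beta^0$ and $\epsilon\in(0,1/2]$, written in binary. The task is to find a rational $\hat\beta$ for which there exist $\kappa\in[1-\epsilon,1]$ and a local minimizer $\beta^*$ of $F_\kappa$ such that
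$$
\|\hat\beta-\beta^*\|_2\le\epsilon\qquad\text{and}\qquad F(\beta^*)\le F(\beta^0)+\epsilon .
$$
\end{definition}

A solution exists because $F$ has a global minimizer. The backward error $\kappa$ is needed only by the algorithm, and allowing it strengthens the hardness statement.

\begin{theorem}\label{main}
\textup{(i)} If $r\ne2$, then $\LM(r,q)$ is PLS-hard. This remains true for every fixed rational pair $\lambda_1>0$, $\lambda_2\ge0$.

\textup{(ii)} If $r=2$, then $\LM(r,q)$ can be solved in deterministic polynomial time.
\end{theorem}

Here PLS is the class of polynomial local search problems \cite{jpy}, and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ is the class that captures gradient descent \cite{cls}. We use the following known facts.
\begin{itemize}
\item[(F1)] Let $S:\{0,1\}^L\to\{0,1\}^L$ be a Boolean circuit, with strings read as binary integers. Call $w$ \emph{active} if $S(w)>w$, and suppose that $0$ is active. Finding an active $w$ with $S(w)$ not active is PLS-hard. This is the problem \textsc{Iter}; see \cite{cls}.
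\item[(F2)] Given a graph with nonnegative integer weights, finding a cut that cannot be improved by moving one vertex is PLS-hard \cite{sy}.
\item[(F3)] Given a quadratic polynomial $E$ and $\epsilon'>0$ in binary, it is CLS-hard to find $x\in[-1,1]^m$ with $\partial_iE(x)\le\epsilon'$ whenever $x_i>-1$, and $\partial_iE(x)\ge-\epsilon'$ whenever $x_i<1$ \cite{qp}.
\end{itemize}

The letters $c$ and $C$ denote positive constants that depend only on $r$ and $q$. A positive number is \emph{moderate} if the absolute value of its logarithm is polynomially bounded in the input size. Parameters are chosen in the order in which they appear. Each one need only be large or small relative to a moderate quantity fixed earlier, so all have polynomial bit length.

Our hard instances have $\lambda_1=1$ and work for all $\lambda_2\in[0,\bar\lambda]$, with $\bar\lambda$ moderate. This covers any prescribed pair $(\lambda_1,\lambda_2)$. Indeed, with data $\lambda_1t^{q-1}X$ and $\lambda_1t^qy$, the objective at $t\beta$ equals
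$$
\lambda_1t^q\big(\kappa\|X\beta-y\|_r+\lambda_1^{-1}\lambda_2t^{2-q}\|\beta\|_2^2+\|\beta\|_q^q\big).
$$
It suffices to take $t$ small with $t$ and $t^q$ rational, and to rescale $\beta^0$ and $\epsilon$.

For finite $r$, an \emph{atom} is a function $a|\ell|^r$ or $a|\ell|^q$, where $a>0$ and $\ell$ is a rational affine form. Two penalty terms imitate a concave quadratic:
\begin{equation}\label{chi}
\chi_d(t):=\frac{d^{2-q}}{q(1-q)}\big(|d+t|^q+|d-t|^q-2d^q\big)\ \ge\ -C\min\{t^2,d^2\}.
\end{equation}
The bound follows from $\chi_d(t)=d^2\chi_1(t/d)$, since $\chi_1(t)=-t^2+O(t^4)$ and $\chi_1$ is bounded below. For $1\le U\le d/2$, the function $\chi_d(t)+t^2$ and its first two derivatives are $O(U^4/d^2)$ on $[-U,U]$.

\subsection{Local search with a relative tolerance}

We first show that local search remains hard when each variable ignores improvements that are small relative to the total weight of its terms. The construction runs a binary search for the largest active string. It is related in spirit to the hardness of approximate equilibria in congestion games \cite{sv}, where the tolerance is instead relative to a player's current cost.

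\begin{lemma}\label{tol}
The following problem is PLS-hard. The input is a rational multilinear polynomial $E(z)=\sum_Ie_I\prod_{i\in I}z_i$ of degree at most $4$, positive rational weights $\Lambda_i\ge\sum_{I\ni i}|e_I|$, and an integer $1/\tau\ge1$ in unary. The task is to find $z\in\{\pm1\}^m$ with
\begin{equation}\label{stable}
z_i\,\partial_iE(z)\le\tau\Lambda_i\qquad\text{for all }i .
\end{equation}
\end{lemma}

\begin{proof}
We reduce from (F1), working with $0/1$ variables at first. All circuits have fan-in at most two. Let $\mathcal V$ be a circuit that accepts $(w,T)$ exactly when $w$ is active and $w>T$. A \emph{record} $d$ assigns a bit to each input and gate of $\mathcal V$, and $w(d)$ denotes its $w$-part. Let $\nu(d,T)$ count the failures among the following checks: each gate agrees with its inputs, the output is $1$, and each bit of the $T$-part agrees with $T$. Thus $\nu(d,T)=0$ implies that $w(d)$ is active and exceeds $T$.

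We use registers $j=1,\dots,M-1$, each with a record $d_j$ and a flag $f_j$. Put $c_k:=f_{2k}$ for $k\le L$, and $\mathbf c:=c_1\cdots c_L$. Each register has a threshold $T_j$ and a source $\pi(j)$:
$$
T_{2k-1}=c_1\cdots c_{k-1}11\cdots1,\qquad T_{2k}=c_1\cdots c_{k-1}01\cdots1,\qquad \pi(2k-1)=\pi(2k)=2k+1
$$
for $k\le L$, while $T_j=\mathbf c$ and $\pi(j)=j+1$ for $j>2L$. Note that $T_j$ involves only flags of index less than $j$.

Let $w^\circ:=w(d_{2k})$ for the largest $k$ with $c_k=1$, and $w^\circ:=0$ if $\mathbf c=0$. Take a circuit that reads the first $2L$ registers and outputs the record of $\mathcal V$ on $(S(w^\circ),\mathbf c)$. Introduce a variable $g_j$ for each of its gates, numbered $j=2L+4,\dots,M$ in topological order. This defines $M$. Let $d_M$ consist of the output gates, and put $f_M:=1$. With $\dist$ the Hamming distance, define
\begin{align*}
E:={}&\sum_{j<M}B^{-j}f_j\big(2\nu(d_j,T_j)-1\big)+\sum_{j<M}B^{-j-3}f_{\pi(j)}\dist(d_j,d_{\pi(j)})\\
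&+\sum_{j=2L+4}^MB^{-j}\,\mathbf 1\{g_j\text{ disagrees with its inputs}\}.
\end{align*}
This is a sum of $K$ terms, each of the form $\pm B^{-j}$ times a $0/1$ function of at most four variables. The number $K$ is polynomial and independent of $B$. Set $B:=16K$.

Assign level $j$ to $g_j$ and to the variables of register $j<M$. Every term containing a variable of level $j$ has weight at most $B^{-j}$. After passing to $\pm1$ variables we may therefore take $\Lambda_i=16KB^{-j}$ for such a variable. A flip decreases $E$ by $2z_i\partial_iE(z)$. With $\tau:=B^{-5}/2$, condition \eqref{stable} says that no flip at level $j$ decreases $E$ by more than $B^{-j-4}$. It has three consequences.

(a) \emph{For $j<M$, $f_j=1$ if and only if $\nu(d_j,T_j)=0$.} Otherwise, flipping $f_j$ lowers the $j$th summand of the first sum by at least $B^{-j}$. All other terms containing $f_j$ have weight at most $B^{-j-1}$, so $E$ falls by at least $B^{-j}(1-K/B)$.

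(b) \emph{Every $g_j$ agrees with its inputs.} The same argument applies.

(c) \emph{If $f_j=0$ and $f_{\pi(j)}=1$, then $d_j=d_{\pi(j)}$.} Otherwise, correcting a bit of $d_j$ gains $B^{-j-3}$ in the second sum. Terms with the factor $f_j$ vanish. The only other terms affected are gate terms, which occur only if $j\le2L$ and have weight at most $B^{-j-4}$. So $E$ falls by at least $B^{-j-3}(1-K/B)$.

By (a), $w^\circ$ is active and $w^\circ\ge\mathbf c$. Suppose that $S(w^\circ)$ is active. It exceeds $\mathbf c$, so (b) gives $\nu(d_M,T_M)=0$. Together with (a) and (c), this yields the rule
$$
f_{\pi(j)}=1\ \text{ and }\ T_j=T_{\pi(j)}\quad\Longrightarrow\quad f_j=1 .
$$
Hence $f_{2L+1}=1$. Now assume $f_{2k+1}=1$. If $c_k=0$, then $T_{2k}=T_{2k+1}$ and the rule gives $c_k=1$, a contradiction. So $c_k=1$, whence $T_{2k-1}=T_{2k+1}$ and $f_{2k-1}=1$. By induction $f_1=1$, which means $w(d_1)>1\cdots1$. This is impossible, so $w^\circ$ solves (F1).
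\end{proof}

\subsection{A quartic minimum for $1<r<2$}

Next we prepare the exponents below $2$. A loss with $r>2$ dominates a concave quadratic at infinity, but a loss with $r<2$ does not. The following lemma supplies a substitute, built from atoms at many scales.

\begin{lemma}\label{quartic}
Let $1<r<2$. There is an even function $\psi$ on $\R$, equal to a constant plus a finite sum of atoms with algebraic weights whose forms do not vanish at $0$, such that
$$
\psi(t)=t^4+O(t^6)\ \text{ near }0,\qquad \psi(t)\ge c\min\{t^4,1\}\ \text{ on }\R .
$$
\end{lemma}

\begin{proof}
For $s\in\{q,r\}$ put $b_s(t):=|1+t|^s+|1-t|^s-2-s(s-1)t^2$. We claim that
\begin{equation}\label{mellin}
\int_0^\infty b_s(t)\,t^{-4}\,dt=\pi\binom s3\tan\frac{\pi s}2>0 .
\end{equation}
The function $\big((1+z)^s-1-sz-\binom s2z^2\big)z^{-4}$ is holomorphic in the upper half-plane, is $O(|z|^{-2})$ at infinity, and has a simple pole at $0$ with residue $\binom s3$. Its principal value integral over $\R$ is therefore $i\pi\binom s3$. Multiply by $e^{-i\pi s/2}$ and take real parts. Since $\operatorname{Re}\big(e^{-i\pi s/2}(1+t)^s\big)=\cos(\pi s/2)|1+t|^s$ on $\R$, the identity follows. The binomial coefficient and the tangent are both positive for $s=q$ and both negative for $s=r$.

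By continuity, fix a rational $a\in(2,3)$ with $\int_0^\infty b_r(t)t^{-a-1}dt>0$. We have $b_r(0)=b_r'(0)=0$, and $b_r''$ is positive on $(0,1)$ and decreasing on $(1,\infty)$. So $b_r$ changes sign once on $(0,\infty)$, from plus to minus. The function $b_q$ is negative on $(0,1]$ and increasing afterwards, so it changes sign once, from minus to plus. Together with \eqref{mellin} and the behaviour at $0$ and $\infty$, this gives, for $x>0$,
$$
I(x):=\int_0^xb_r(t)t^{-a-1}dt\asymp\min\{x^{4-a},1\},\qquad J(x):=\int_x^\infty b_q(t)t^{-4}dt\asymp\frac1{1+x}.
$$
Also $J$ is Lipschitz. For $t>0$ and $Y,Z\in(1,\infty]$ define
\begin{align*}
A_Y(t)&:=\int_1^Yb_r(t/v)\,v^{a-1}dv=t^a\big(I(t)-I(t/Y)\big),\\
D_Z(t)&:=\int_1^Zb_q(t/v)\,v^2dv=t^3\big(J(t/Z)-J(t)\big).
\end{align*}
Then $A_\infty\ge c\min\{t^4,t^a\}$ and $D_\infty\ge-Ct^4$, and $D_\infty\ge ct^3$ for large $t$. For a small rational $\eta>0$ we get $A_\infty+\eta D_\infty\ge c\min\{t^4,t^3\}$. Since
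$$
0\le A_\infty-A_Y\le C\min\{t^4Y^{a-4},\,t^3Y^{a-3}\},
$$
a bound of the same form holds for $A_Y+\eta D_\infty$ with a large integer $Y$.

Now $A_Y\ge-Ct^2$, while $D_Z\ge ct^2\min\{t,Z\}$ when $t$ and $Z$ are both large. So there is $t_1$ such that $A_Y+\eta D_Z\ge t^2$ whenever $t,Z\ge t_1$. On $(0,t_1]$ we use $|D_Z-D_\infty|\le Ct^4/Z$. For a large integer $Z$ we conclude that
$$
A_Y+\eta D_Z\ge c\,w,\qquad w(t):=t^4/(1+t^2).
$$
The ratio $b_s(t/v)/w(t)$ extends continuously to $t\in[0,\infty]$, jointly with $v$ in a compact subinterval of $(0,\infty)$. Hence a fine Riemann sum $\psi_0$ with rational nodes also satisfies $\psi_0\ge cw$.

Write $\psi_0=\psi_1+\Gamma t^2$, where $\psi_1$ is a constant plus a sum of atoms. Then $\psi_1$ is bounded below and is $o(t^2)$ at infinity, so $\Gamma>0$. For a large integer $d$ set
$$
\psi(t):=\psi_0(t)+\frac{\Gamma d^2}{r(r-1)}b_r(t/d)=\psi_1(t)+\frac{\Gamma d^2}{r(r-1)}\big(|1+t/d|^r+|1-t/d|^r-2\big).
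$$
The first expression gives $\psi\ge\psi_0$ for $|t|\le d$, and the second gives $\psi\ge1$ for $|t|\ge d$. Near $0$, the function $\psi$ is even, analytic and $O(t^4)$. Its quartic coefficient is positive, and we divide by it.
\end{proof}

\section{Hardness for $r\ne2$}\label{hard}

This section proves Theorem \ref{main}(i), first for the smooth losses and then for the polyhedral ones.

\subsection{The case $1<r<\infty$}

Put $s:=r$ if $r>2$, and $s:=4$ if $r<2$. We pass through functions of the form
\begin{equation}\label{Phi}
\Phi(u)=\sum_ka_k|\ell_k(u)|^s-\sum_{i=1}^N\omega_iu_i^2,\qquad u\in\R^N .
\end{equation}
Here $a_k$ and $\omega_i$ are positive rationals, and the rational affine forms $\ell_k$ include every coordinate $u_i$. We call $u$ a \emph{$\delta$-second-order point} if $\|\nabla\Phi(u)\|_2\le\delta$ and $\nabla^2\Phi(u)\succeq-\delta I$.

\begin{proposition}\label{ring}
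Given $\Phi$ as in \eqref{Phi} and $\delta>0$, it is PLS-hard to find a point within distance $\delta$ of a $\delta$-second-order point.
\end{proposition}

\begin{proof}
Take an instance $(E,\Lambda,\tau)$ of Lemma \ref{tol}, and drop the constant term of $E$. Let $\theta(\alpha):=(\cos\alpha,\sin\alpha)$. We represent variable $i$ by a vector $u^i=\varrho_i\theta(\vartheta_i)\in\R^2$. The symbol $\E$ denotes the average over independent uniform angles $\alpha_i$. For $1\le k\le4$ define
$$
g_k(\varrho_1,\dots,\varrho_k):=\E\Big[\Big|d_k+\sum_{i\le k}\varrho_i\cos\alpha_i\Big|^s\prod_{i\le k}\cos\alpha_i\Big],\qquad \bar g_k:=g_k(1,\dots,1).
$$
We can choose $d_k$ so that $\bar g_k\ne0$. Integration by parts gives $\E[\cos\alpha\;\phi(t+\cos\alpha)]=\E[\sin^2\alpha\;\phi'(t+\cos\alpha)]$. With $d_k=5$, this shows that $\bar g_k$ is a positive multiple of $s(s-1)\cdots(s-k+1)$. That product vanishes only for $s=3$, $k=4$. In that case we take $d_4=0$, which gives
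$$
\bar g_4=6\,\E\Big[\cos\alpha_4\,\Sign\Big(\sum_{i\le4}\cos\alpha_i\Big)\prod_{i\le3}\sin^2\alpha_i\Big]>0,
$$
as one sees by pairing $\cos\alpha_4$ with $-\cos\alpha_4$.

For a monomial $I$ of degree $k$, put
$$
\Omega_I(u):=\E\Big[\Big(\Big|\frac{e_I}{\bar g_k}\Big|+\frac{e_I}{\bar g_k}\prod_{i\in I}\cos\alpha_i\Big)\Big|d_k+\sum_{i\in I}\langle u^i,\theta(\alpha_i)\rangle\Big|^s\Big].
$$
The weight inside this average is nonnegative. Shift each $\alpha_i$ by $\vartheta_i$. The terms containing a factor $\sin\alpha_i$ average to zero, so
\begin{equation}\label{omega}
\Omega_I(u)=(\text{a function of the radii})+e_I\frac{g_k(\varrho_I)}{\bar g_k}\prod_{i\in I}\cos\vartheta_i .
\end{equation}
Let $K:=K_0\tau^{-3}$, where $K_0$ is a large integer constant, and define
$$
\Phi_0(u):=\sum_i\Lambda_i\Big[K\Big(\frac{\varrho_i^s}s-\frac{\varrho_i^2}2\Big)-\frac\tau8(u_1^i)^2\Big]+\sum_I\Omega_I(u).
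$$
Note that $\varrho_i^s$ is a constant multiple of $\E|\langle u^i,\theta(\alpha)\rangle|^s$.

We obtain $\Phi$ by replacing every average by an average over $H$ equally spaced values of each angle, with $H$ divisible by $4$. We round the directions, and the weights divided by $K\Lambda_i$ or $|e_I|$, to rationals with error $O(1/H)$. The coordinate directions are kept exact and the weights nonnegative. The first two $u$-derivatives of each integrand are H\"older continuous in the directions, with exponent $\varsigma:=\min\{1,s-2\}$. Write $\bar\varrho:=\max_i\varrho_i$. For $j=1,2$, the $j$th derivative of $\Phi-\Phi_0$ in the block $u^i$ is then at most $CK\Lambda_iH^{-\varsigma}(1+\bar\varrho)^{s-j}$ in norm. Choose $H$ of order $K^{2/\varsigma}$, and $\delta:=\min_i\min\{1,\Lambda_i\}/K$. The function $\Phi$ has the form \eqref{Phi} and polynomial size. Every $\delta$-second-order point $u$ of $\Phi$ satisfies
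\begin{equation}\label{block}
\|\nabla_i\Phi_0(u)\|_2\le\frac{C\Lambda_i}K(1+\bar\varrho)^{s-1},\qquad \nabla_{ii}^2\Phi_0(u)\succeq-\frac{C\Lambda_i}K(1+\bar\varrho)^{s-2}I .
\end{equation}

We first locate the radii. The terms of $\Phi_0$ without the factor $K$ contribute at most $C\Lambda_i(1+\bar\varrho)^{s-j}$ to the $j$th derivative in block $i$. Hence
$$
\varrho_i|\varrho_i^{s-2}-1|\le C(1+\bar\varrho)^{s-1}/K .
$$
Applied to the largest radius, this gives $\bar\varrho\le2$. The Hessian of $\varrho_i^s/s-\varrho_i^2/2$ has smallest eigenvalue $\varrho_i^{s-2}-1$, so \eqref{block} also gives $\varrho_i^{s-2}\ge1-C/K$. Therefore $\varrho_i=1+O(1/K)$ for every $i$.

We next locate the angles. Put $x_i:=\cos\vartheta_i$. By \eqref{omega}, as a function of $\vartheta_i$ alone $\Phi_0$ is a constant plus $h_i\cos\vartheta_i-b_i\cos^2\vartheta_i$, where
$$
h_i=\partial_iE(x)+O(\Lambda_i/K),\qquad b_i=\tau\Lambda_i\varrho_i^2/8 .
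$$
Differentiating once and twice along the circle, and using \eqref{block}, we find
\begin{equation}\label{angle}
|(h_i-2b_ix_i)\sin\vartheta_i|\le C\Lambda_i/K,\qquad (h_i-2b_ix_i)x_i+2b_i\sin^2\vartheta_i\le C\Lambda_i/K .
\end{equation}
Multiply the second inequality by $|\sin\vartheta_i|$ and use the first. This gives $|\sin\vartheta_i|^3\le C/(\tau K)$. So $z:=\Sign(x)$ satisfies $\|x-z\|_\infty\le C(\tau K)^{-2/3}$. The second inequality also gives $x_ih_i\le2b_i+C\Lambda_i/K$. Since $E$ has degree at most $4$,
$$
z_i\partial_iE(z)\le x_i\partial_iE(x)+4\Lambda_i\|x-z\|_\infty\le\Lambda_i\Big(\frac\tau2+\frac CK+\frac C{(\tau K)^{2/3}}\Big)\le\tau\Lambda_i
$$
for large $K_0$. Thus $z$ satisfies \eqref{stable}. As $u_1^i$ is close to $z_i$, we can read $z$ from any point within $\delta$ of $u$.
\end{proof}

It remains to express \eqref{Phi} as a regression problem. The starting point is used here, to keep the solution away from the cusps of the penalty.

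\begin{proposition}\label{realize}
For $1<r<\infty$ with $r\ne2$, the problem in Proposition \ref{ring} reduces in polynomial time to $\LM(r,q)$.
\end{proposition}

\begin{proof}
In \eqref{Phi}, replace $-u_i^2$ by $\chi_d(u_i)$. If $r<2$, also replace $\ell_k^4$ by $d^4\psi(\ell_k/d)$, with $\psi$ from Lemma \ref{quartic}. Call the result $\Psi$. Put $\mu_i:=\min\{|u_i|,d\}$, and let $a_{(i)}$ be the weight of the form $u_i$. Then
$$
\Psi(u)\ge\sum_i\big(c\,a_{(i)}\mu_i^s-C\omega_i\mu_i^2\big).
$$
Choose $U$, independently of $d$, so that the right side exceeds $\Phi(0)+5$ whenever some $\mu_i\ge U$. Then take $d\ge U$ large. On the cube $\|u\|_\infty\le U$, the difference $\Psi-\Phi$ is $O(d^{-2})$ in $C^2$, with a moderate constant. Outside this cube, $\Psi\ge\Psi(0)+4$.

Drop the additive constant, so that $\Psi$ is a sum of atoms. After a sufficiently small relative change, each weight can be absorbed into its form as a rational factor. Renaming the forms, we have
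$$
\Psi(u)=G(u)+\sum_{j=1}^p|\ell'_j(u)|^q,\qquad G(u):=\sum_k|\ell_k(u)|^r,
$$
with two properties.
\begin{itemize}
\item[(P1)] $\Psi(u)\ge V:=\Psi(0)+3$ whenever $\|u\|_\infty\ge U$.
\item[(P2)] On the cube, the gradients and Hessians of $\Psi$ and $\Phi$ differ by at most $\delta/2$. There all $|\ell'_j|$ have a moderate lower bound, and so do all $|\ell_k|$ if $r<2$.
\end{itemize}

Number the forms so that $\ell'_i$ is a multiple of $d+u_i$ for $i\le N$. The relations $\beta_j=\ell'_j(u)+e_j$, with $e_1=\dots=e_N=0$, define an affine bijection between $\beta$ and $(u,e)$. Let $\beta^0$ correspond to $(0,0)$. Take large parameters $K$ and $R$, and a rational $t>0$ with $t^r=rR^{r-1}(1+O(1/R))$. Choose $X$ and $y$ so that the entries of $X\beta-y$ are
$$
R,\qquad t\,\ell_k(u)\ \text{ for all }k,\qquad tKe_j\ \text{ for all }j .
$$
The loss equals $h\big(G(u)+K^r\|e\|_r^r\big)$, where $h(x):=(R^r+t^rx)^{1/r}$. The function $h$ is increasing and concave, with $h(0)=R$ and $h'(x)=1+O((1+x)/R)$. For large $R$ we have $|h(x)-R-x|\le1/4$ on $[0,V]$. For small $\lambda_2$ and $\epsilon$ it follows that $F(\beta^0)+\epsilon\le R+\Psi(0)+1$.

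Let $\beta^*$ and $\kappa$ be as in Definition \ref{def}. Let $(u^*,e^*)$ be the coordinates of $\beta^*$, and let $x^*$ be the argument of $h$ there. Since $h(x^*)<h(V)$, we have $x^*<V$, and so $\|e^*\|_r\le V^{1/r}/K$. By subadditivity of $|\cdot|^q$,
$$
\Psi(u^*)\le x^*+\|\beta^*\|_q^q+\|e^*\|_q^q\le\Psi(0)+\tfrac54+\|e^*\|_q^q<V
$$
for large $K$. By (P1), $u^*$ lies in the cube.

Now hold $e=e^*$ fixed, and replace $h$ by its tangent at $x^*$. This gives a majorant of $F_\kappa$ that touches it at $u^*$. Hence $u^*$ is a local minimizer of
$$
u\mapsto\kappa h'(x^*)G(u)+\sum_j|\ell'_j(u)+e_j^*|^q+\lambda_2\sum_j\big(\ell'_j(u)+e_j^*\big)^2 .
$$
By (P2), this function is $C^2$ near $u^*$. Its gradient and Hessian there differ from those of $\Psi$ by at most a moderate multiple of $|\kappa h'(x^*)-1|+\|e^*\|_r+\lambda_2$, and the multiple does not depend on $K$, $R$ or $\epsilon$. We make this difference at most $\delta/2$. Then $u^*$ is a $\delta$-second-order point of $\Phi$. For small $\epsilon$, the $u$-coordinate of $\hat\beta$ is within $\delta$ of $u^*$.
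\end{proof}

Propositions \ref{ring} and \ref{realize} prove Theorem \ref{main}(i) for $1<r<\infty$. The same proof covers the loss $\|X\beta-y\|_r^r$ of \cite{cgwy}: omit the constant row, and take $t=1$ and $h(x)=x$.

\subsection{The cases $r=1$ and $r=\infty$}

These two losses can impose linear constraints exactly. As in \cite{ding}, we call $\beta$ a generalized first-order stationary point of $F_\kappa$ if
$$
0\in\Diag(\beta)\big(\kappa\,\partial_\beta\|X\beta-y\|_r+2\lambda_2\beta\big)+\lambda_1q|\beta|^q .
$$
Every local minimizer has this property. When no entry of $\beta$ vanishes, it means that all directional derivatives of $F_\kappa$ at $\beta$ are nonnegative.

\begin{lemma}\label{poly}
Let $r\in\{1,\infty\}$ and $\delta>0$. Let $P\subset\R^N$ be a nonempty polytope given by rational inequalities, and let $\Phi=\ell_0-\sum_kb_k\ell_k^2$ with rational affine forms and rational $b_k>0$. In polynomial time one can construct $X,y,\beta^0,\epsilon$ and an injective affine map $\ell'$ with the following property. If $\kappa\in[1/2,1]$, $F(\beta^*)\le F(\beta^0)+\epsilon$, and $\beta^*$ is a generalized first-order stationary point of $F_\kappa$, then $\beta^*=\ell'(v)$ for some $v\in P$ with
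\begin{equation}\label{vi}
\langle\nabla\Phi(v),v'-v\rangle\ge-\delta\qquad\text{for all }v'\in P .
\end{equation}
If $\beta^*$ is a local minimizer, then $v$ is a vertex of $P$. Any point within $\epsilon$ of $\beta^*$ determines $v$ to within $\delta$.
\end{lemma}

\begin{proof}
Replace $\ell_0$ by $d^{1-q}(d+\ell_0)^q/q$ and $-\ell_k^2$ by $\chi_d(\ell_k)$, and add $\sum_i(d+v_i)^q$. Take $d$ large, drop the constant, and absorb the weights as before. We obtain a function $\|\ell'(v)\|_q^q$ whose gradient on $P$ is within $\delta/(2+2\operatorname{diam}P)$ of $\nabla\Phi$. The map $\ell'$ includes the coordinates $d+v_i$, so the last assertion holds when $\epsilon\le\delta$. Moreover, $P':=\ell'(P)\subset[1,\infty)^p$.

Describe $P'$ by inequalities, and complete each one by a strictly redundant bound on the other side. After scaling, $P'=\{\beta:\|A\beta-a\|_\infty\le1\}$. Choose a rational $\beta^0\in P'$, and let
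$$
X\beta-y:=K(1,\ A\beta-a)\ \text{ if }r=\infty,\qquad X\beta-y:=K(A\beta-a-\mathbf1,\ A\beta-a+\mathbf1)\ \text{ if }r=1 .
$$
The loss is constant on $P'$. By Hoffman's error bound, it exceeds that constant by at least $K\dist(\beta,P')/H$, where $H$ is moderate \cite[Section 10.4]{schrijver}. For large $K$, the bound on $F(\beta^*)$ places $\beta^*$ within $1/2$ of $P'$. There the penalty is smooth, with a moderate bound on its gradient. If $\beta^*\notin P'$, convexity shows that the loss has slope at most $-K/H$ towards the nearest point of $P'$. For large $K$ this contradicts stationarity.

So $\beta^*\in P'$, and the penalty has nonnegative slope towards every point of $P'$. For small $\lambda_2$ this gives \eqref{vi}. For small $\lambda_2$ the penalty is also strictly concave on $P'$, so a local minimizer must be a vertex.
\end{proof}

A strictly concave objective puts a barrier on every edge of a cube, and these barriers would prevent bits from flipping. We cancel them with a polygonal parabola, using the sawtooth expansion of \cite{yarotsky} in a linear form similar to that of \cite{bn}. Let
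$$
G:=\{(t_0,\dots,t_L):2|t_{k-1}|-1\le t_k\le1,\ 1\le k\le L\},\qquad \sigma(t):=\sum_{k=1}^L4^{1-k}\,\frac{t_k-1}2 .
$$
On $G$ we have $t_{k-1}^2-1\le(t_k^2-1)/4+(t_k-1)/2$, with equality if $t_k=2|t_{k-1}|-1$. Summing these relations gives
\begin{equation}\label{saw}
x^2-1\le\min\{\sigma(t):t\in G,\ t_0=x\}\le x^2-1+4^{-L},\qquad x\in[-1,1].
\end{equation}
The many vertices of this polygon could create spurious local minimizers. We exclude them by allowing only one coordinate at a time to be fractional, through the disjunctive formulation of Balas \cite{balas}.

\begin{theorem}\label{polyhard}
For $r=1$ and $r=\infty$, the problem $\LM(r,q)$ is PLS-hard.
\end{theorem}

\begin{proof}
Given edge weights $w_{ij}$ on $m$ vertices as in (F2), put
$$
E(x):=2\sum_{i<j}w_{ij}x_ix_j+\sum_ix_i,\qquad\Gamma:=1+2\sum_{i<j}w_{ij},\qquad\xi:=\frac1{8\Gamma}.
$$
If $x_j=\pm1$ for all $j\ne i$, then $\partial_iE(x)$ is an odd integer. Any $z\in\{\pm1\}^m$ with $z_i\partial_iE(z)<0$ for all $i$ defines a locally optimal cut.

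Take $L$ with $4^{-L}\le\xi^2$. Let $P_i:=\{(x,t)\in[-1,1]^m\times G:t_0=x_i\}$ and
$$
P:=\Big\{v=(\mu_i,x^i,t^i)_{i\le m}:\ \mu_i\ge0,\ \sum_i\mu_i=1,\ (x^i,t^i)\in\mu_iP_i\Big\}.
$$
Homogenizing the inequalities of the $P_i$ gives a linear description of $P$. With $x:=\sum_ix^i$ and $t:=\sum_it^i$, set
$$
\Phi(v):=\Gamma\sigma(t)+E(x)-\Gamma\|x\|_2^2 .
$$
Since $2x_ix_j=x_i^2+x_j^2-(x_i-x_j)^2$, this function has the form required by Lemma \ref{poly}. Apply that lemma with $\delta:=\xi/4$, and let $v$ be the resulting vertex.

At a vertex, one $\mu_i$ equals $1$ and $(x,t)$ is a vertex of $P_i$. So $x_j=\pm1$ for $j\ne i$, and $\sigma(t)\ge\|x\|_2^2-m$ by \eqref{saw}. Every point $x'$ on an edge of the cube lifts to a point of $P$ with $\sigma(t')\le\|x'\|_2^2-m+\xi^2$. For all such $x'$, \eqref{vi} gives
\begin{equation}\label{edge}
\langle\nabla E(x),x'-x\rangle+\Gamma\|x'-x\|_2^2+\Gamma\xi^2\ge-\xi/4 .
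\end{equation}
Define $z_j:=x_j$ for $j\ne i$, and $z_i:=-\Sign(\partial_iE(x))$. If $|x_i-z_i|\ge\xi$, let $x'$ be obtained by moving $x_i$ a distance $\xi$ towards $z_i$. The left side of \eqref{edge} is then at most $-\xi+2\Gamma\xi^2=-3\xi/4$, a contradiction. Hence $\|x-z\|_2<\xi$, and $z$ can be recovered by rounding.

We have $z_i\partial_iE(z)<0$ by definition. Suppose that $z_j\partial_jE(z)\ge1$ for some $j\ne i$. Then $z_j\partial_jE(x)\ge1-\Gamma\xi$. Let $x'$ be obtained from $z$ by moving coordinate $j$ a distance $\xi$ into the cube. The left side of \eqref{edge} is at most $-\xi(1-\Gamma\xi)+3\Gamma\xi^2=-\xi/2$, again a contradiction. So $z$ is a locally optimal cut.
\end{proof}

This completes the proof of Theorem \ref{main}(i). The argument uses only local minimality on $P'$, so it also applies to the constrained model for bounded noise. No starting point is needed there.

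\begin{corollary}
Given $X$, $y$ and $\epsilon$, it is PLS-hard to find a point within $\epsilon$ of any local minimizer of $\|\beta\|_q^q$ on the nonempty polytope $\{\beta:\|X\beta-y\|_\infty\le1\}$.
\end{corollary}

Finally, for these two losses even the stationary points sought in \cite{ding} are hard to compute.

\begin{theorem}\label{clshard}
Let $r\in\{1,\infty\}$. If $\beta^*$ in Definition \ref{def} is only required to be a generalized first-order stationary point of $F_\kappa$, the problem is CLS-hard.
\end{theorem}

\begin{proof}
Take $E$ from (F3). Let $P:=G^m$, with blocks $t^i$, and put $x_i:=t_0^i$. For large $\Gamma$, the function $\Phi:=\Gamma\sum_i\sigma(t^i)+E(x)-\Gamma\|x\|_2^2$ has the form required by Lemma \ref{poly}. By \eqref{vi} and \eqref{saw},
$$
\langle\nabla E(x),x'-x\rangle+\Gamma\|x'-x\|_2^2+\Gamma m4^{-L}\ge-\delta\qquad\text{for all }x'\in[-1,1]^m .
$$
Fix a small $\xi>0$, and choose $L$ and $\delta$ with $\Gamma m4^{-L}+\delta\le\xi^2$. Moving one coordinate by $\xi$ shows that $\partial_iE(x)\le(\Gamma+1)\xi$ if $x_i\ge-1+\xi$, and $\partial_iE(x)\ge-(\Gamma+1)\xi$ if $x_i\le1-\xi$. In the computed approximation of $x$, round every coordinate within $2\xi$ of $\pm1$ to that endpoint. This changes the gradient by at most a moderate multiple of $\xi$, so it solves (F3) when $\xi$ is small.
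\end{proof}

\section{A polynomial-time algorithm for $r=2$}\label{alg}

This section proves Theorem \ref{main}(ii). We introduce a scale variable as in \cite{sunzhang}, and exploit the convexity of the region where the Hessian is positive definite. Ahmadi and Zhang \cite{az2} use such a region for cubic polynomials. The distinction between locally convex points, locally concave points and points with a small entry appears for least squares in \cite{ghh}.

Put $\delta:=\epsilon/(9p)$. Choose $U\ge1$ so that $F(\beta)\le F(\beta^0)+2$ implies $\|\beta\|_2<U$. Choose $\gamma>0$ with $8\gamma U^2\le\delta$ and $2\gamma\max_i\|X_i\|_2\le\delta$.

The algorithm works in rounds. In each round we keep only the columns in the support of the current point, and change their signs so that this point is $x^0\in(0,\infty)^m$. A local minimizer of $F_\kappa$ in this open orthant, padded with zeros, is a local minimizer in $\R^p$. The reason is that the loss is Lipschitz while $|t|^q/|t|\to\infty$ as $t\to0$. For the same reason, $0$ is a local minimizer.

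\subsection{Convexity region of the majorants}

For $\sigma>0$ and $\mu\ge0$ define
$$
f_{\sigma,\mu}(x):=\frac{\|Xx-y\|_2^2}{2\sigma}+\frac\sigma2+\frac\mu2\|x-x^0\|_2^2+\lambda_2\|x\|_2^2+\lambda_1\|x\|_q^q\ \ge\ F(x).
$$
The Hessian of $f=f_{\sigma,\mu}$ is a constant matrix minus $\lambda_1q(1-q)\Diag(x_i^{q-2})$. Therefore
\begin{equation}\label{concave}
x\mapsto v^\top\nabla^2f(x)\,v\quad\text{is concave on }(0,\infty)^m\text{ for every }v .
\end{equation}
On $\mathcal B:=(0,2U)^m$ define the \emph{margin}
$$
M_f(x):=\min\big\{\dist(x,\partial\mathcal B),\ \lambda_{\min}(\nabla^2f(x))\big\}.
$$
It is concave by \eqref{concave}. So $f$ is strictly convex on the convex set $\{M_f>0\}$, and has at most one stationary point there. When this point exists, we call it $x_f$ and put $V(\sigma,\mu):=f(x_f)$. At distance at least $\gamma/8$ from $\partial\mathcal B$, the margin is Lipschitz with constant $L:=1+2\lambda_1(8/\gamma)^3$, which does not depend on $\sigma$ or $\mu$.

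First, we show that $x_f$ can be computed whenever its margin is not small.

\begin{lemma}\label{find}
There is a polynomial-time procedure that, given $f$ and $\zeta>0$, either fails or returns a point within $\zeta$ of $x_f$. If it returns a point, then $x_f$ exists and $M_f(x_f)\ge\gamma/8$. It does not fail if $x_f$ exists and $M_f(x_f)\ge\gamma/2$.
\end{lemma}

\begin{proof}
The set $\mathcal K:=\{M_f\ge\gamma/4\}$ is compact and convex, and $f$ is $(\gamma/4)$-strongly convex on it. The box constraints, and the linearization of \eqref{concave} for an approximate least eigenvector $v$, give a weak separation oracle for $\mathcal K$. Weak optimization over a bounded convex body reduces in polynomial time to weak separation \cite[Corollary 4.2.7]{gls}, and we apply this to a truncated epigraph of $f$ over $\mathcal K$. If $M_f(x_f)\ge\gamma/2$, then $\mathcal K$ contains the ball of radius $\gamma/(4L)$ about $x_f$. By strong convexity, the result $\hat x$ then approximates $x_f$ to any prescribed moderate accuracy.

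We run this method within its time bound in all cases. We accept $\hat x$ only after verifying that $M_f(\hat x)\ge\gamma/4$ and $\|\nabla f(\hat x)\|_2<\gamma\zeta'/16$, where $\zeta':=\min\{\zeta,\gamma/(8L)\}$. In the case just discussed, both tests pass with room for rounding. If they pass, the margin is at least $\gamma/8$ on the ball of radius $\zeta'$ about $\hat x$, and $f>f(\hat x)$ on its boundary. So this ball contains $x_f$.
\end{proof}

Second, we show that a small margin lets us reduce the support.

\begin{lemma}\label{exit}
Let $x\in\mathcal B$ be rational, with $f(x)\le F(\beta^0)+1$, $\|\nabla f(x)\|_2\le2\gamma$ and $M_f(x)\le7\gamma/4$. Then one can compute in polynomial time a point $x'$ with a zero entry and $F(x')\le f(x)+2\delta$.
\end{lemma}

\begin{proof}
We have $\|x\|_2<U$. If some $x_i\le2\gamma$, setting it to zero raises $F$ by at most $\delta$. Otherwise, compute a rational direction whose unit vector $v$ satisfies $v^\top\nabla^2f(x)v\le2\gamma$, and let $g(t):=f(x+tv)$. By \eqref{concave}, $g''$ is concave while $x+tv$ is in the open orthant. After replacing $v$ by $-v$ if necessary, $g''(t)\le g''(0)$ for such $t\ge0$. Hence
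$$
g(t)\le f(x)+2\gamma t+\gamma t^2\le f(x)+\delta
$$
as long as $0\le t\le2U$ and $x+tv\ge0$. Since $\|x+2Uv\|_2>U$ and $F\le f$, the ray must reach the boundary of the orthant before $t=2U$. We compute the at most two points where the line meets that boundary, and keep the better one, up to an error $\delta$.
\end{proof}

Third, a large margin survives small changes of the parameters. Let $\rho:=\min\{\gamma/(4L),\epsilon/2\}$. Suppose that $M_f(x_f)\ge\gamma$, and let $D$ be the closed ball of radius $\rho$ about $x_f$. Let $\tilde f$ be another member of the family such that, on $\mathcal B$,
\begin{equation}\label{close}
\|\nabla(\tilde f-f)\|_2\le\gamma\rho/8,\qquad\|\nabla^2(\tilde f-f)\|_2\le\gamma/4 .
\end{equation}
Then $M_{\tilde f}\ge\gamma/2$ on $D$, and strong convexity gives
\begin{equation}\label{wall}
\tilde f(x)\ge\tilde f(x_f)+\gamma\rho^2/8\qquad\text{for }x\in\partial D .
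\end{equation}
Thus $x_{\tilde f}$ exists and minimizes $\tilde f$ on $D$, and the procedure of Lemma \ref{find} does not fail for $\tilde f$.

\subsection{Two one-dimensional searches}

Choose $0<\sigma_0<\min\{\delta,\gamma\rho^2/8\}$ and $\bar\sigma\ge2F(\beta^0)+4$. If all $x_i^0>2\gamma$, choose $\bar\mu$ so large that, for $\sigma\ge\sigma_0$, the function $f_{\sigma,\bar\mu}$ has Hessian $\succeq I$ and an interior minimizer on the ball of radius $\gamma$ about $x^0$. Take uniform grids $\sigma_0<\sigma_1<\dots$ on $[\sigma_0,\bar\sigma]$, with spacing $\eta\le\sigma_0$, and on $[0,\bar\mu]$, with spacing $\eta'$. We make them so fine that \eqref{close} holds whenever one parameter changes by at most one step within its range.

Let $\tilde V$ be the approximation of $V$ given by Lemma \ref{find}, with $\tilde V:=+\infty$ on failure. We take $\zeta\le\min\{\epsilon/2,\gamma/(8L)\}$ so small that the gradient at the returned point has norm at most $2\gamma$, and
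\begin{equation}\label{err}
|\tilde V-V|<\frac\delta2\min\Big\{\frac{\eta'}{\bar\mu},\frac{\eta^2}{\bar\sigma^2}\Big\}.
\end{equation}

A \emph{grid search} finds a grid point whose value is no larger than the values at its neighbours and at a given start. It needs only logarithmically many evaluations. Keep three indices, the middle one having the least value, with value $+\infty$ outside the grid. Evaluate the midpoint of the longer side, make the better inner index the new middle, and make the other an endpoint. The bracket shrinks by a constant factor every two steps.

The \emph{margin test} estimates, to within $\gamma/8$, the margin at the point returned by Lemma \ref{find}. If the estimate is at most $3\gamma/2$, we apply Lemma \ref{exit} and end the round. Otherwise $M_f(x_f)\ge\gamma$, and we continue.

\begin{framed}
\noindent{\bf Algorithm 1: One round for \eqref{model} with $r=2$}
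\vskip1mm\hrule\vskip1mm
\begin{description}
\item[Step 0.] If $m=0$, output $0$. If some $x_i^0\le2\gamma$, set it to zero and end the round. Let $\sigma^\circ$ be the least grid value not below $\|Xx^0-y\|_2$.
\item[Step 1.] Run a grid search on $\mu\mapsto\tilde V(\sigma^\circ,\mu)+\delta\mu/\bar\mu$, starting at $\bar\mu$. Apply the margin test to the result.
\item[Step 2.] Run a grid search on $\sigma\mapsto\tilde V(\sigma,0)-\delta\sigma^2/\bar\sigma^2$, starting at $\sigma^\circ$. Apply the margin test to the result $\sigma_k$.
\item[Step 3.] Output the approximation of $x_f$ for $f=f_{\sigma_k,0}$, with signs and zeros restored.
\end{description}
\end{framed}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Put $\alpha:=F(x^0)$. By the choice of $\sigma^\circ$ and $\bar\mu$, the first search starts at a point where the procedure does not fail, and
$$
V(\sigma^\circ,\bar\mu)\le f_{\sigma^\circ,0}(x^0)\le\alpha+\delta .
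$$
By \eqref{err}, it ends with $V\le\alpha+3\delta$. Suppose that the round continues and that $\mu>0$ at this point. The next smaller grid value has no larger $V$, by \eqref{wall} and the monotonicity of $f_{\sigma,\mu}$ in $\mu$. By \eqref{err} its search value is strictly smaller, a contradiction. So $\mu=0$, and the second search ends with $V(\sigma_k,0)\le\alpha+5\delta$.

If a margin test ends the round, Lemma \ref{exit} gives a point of smaller support with $F\le\alpha+8\delta$. Rounding it to a fixed polynomial number of digits costs at most another $\delta$. Thus there are at most $p$ rounds with $m\ge1$, and each starts with $\alpha+9\delta\le F(\beta^0)+\epsilon$. In particular, the bound on $f(x)$ in Lemma \ref{exit} always holds. Each round takes polynomial time.

It remains to justify Step 3. Let $f:=f_{\sigma_k,0}$, let $D$ be its ball, and define
$$
\kappa:=\sqrt{1-4\delta\sigma_k/\bar\sigma^2}\in[1-\delta,1],\qquad G(x,\sigma):=f_{\sigma,0}(x)-\frac{(1-\kappa^2)\sigma}2 .
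$$
The function $G(x,\cdot)$ is convex. Its infimum over $\sigma>0$ is $F_\kappa(x)$, and it is reached at $\sigma(x):=\|Xx-y\|_2/\kappa$, as a limit if $\sigma(x)=0$. For $\sigma_k$ and its grid neighbours,
$$
W(\sigma):=\min_{x\in D}G(x,\sigma)=\Big(V(\sigma,0)-\frac{\delta\sigma^2}{\bar\sigma^2}\Big)+\frac{\delta(\sigma-\sigma_k)^2}{\bar\sigma^2}-\frac{\delta\sigma_k^2}{\bar\sigma^2}.
$$
By \eqref{err} and the choice of $\sigma_k$, the value of $W$ is strictly larger at each neighbour than at $\sigma_k$. Also $\sigma_k\ne\bar\sigma$, because $V(\sigma,0)\ge\sigma/2$.

Let $J:=[\sigma_{k-1},\sigma_{k+1}]$ if $k\ge1$, and $J:=(0,\sigma_1]$ if $k=0$. The function $H(x):=\inf_{\sigma\in J}G(x,\sigma)$ is continuous. Let $x^*$ minimize it on $D$. If $k\ge1$, then \eqref{wall} gives $H(x)>H(x_f)$ on $\partial D$. If $k=0$, the same conclusion follows from
$$
H(x)\ge G(x,\sigma_1)-\sigma_1/2\ge H(x_f)+\gamma\rho^2/8-\sigma_0,\qquad x\in\partial D .
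$$
So $x^*$ is an interior point of $D$. At each grid neighbour $\sigma'$ of $\sigma_k$ we have
$$
H(x^*)\le W(\sigma_k)<W(\sigma')\le G(x^*,\sigma').
$$
Hence $\sigma(x^*)<\sigma_{k+1}$, and $\sigma(x^*)>\sigma_{k-1}$ if $k\ge1$. It follows that $H=F_\kappa$ near $x^*$, so $x^*$ is a local minimizer of $F_\kappa$. The output is within $\rho+\zeta\le\epsilon$ of $x^*$. Finally,
$$
F(x^*)\le H(x^*)+(1-\kappa)\sigma_{k+1}\le V(\sigma_k,0)+4\delta\le\alpha+9\delta\le F(\beta^0)+\epsilon .
$$
This completes the proof.
\end{proof}

\section{Conclusions}\label{con}

We classified the losses of the generalized elastic net by the cost of finding a local minimizer that is no worse than a given point. The task is PLS-hard for every $r\ne2$ and is solvable in polynomial time for $r=2$ (Theorem \ref{main}). For $r=1$ and $r=\infty$, generalized first-order stationary points are already CLS-hard (Theorem \ref{clshard}). For these two losses, no choice of subproblem solver can give a reweighted descent method a polynomial guarantee of this kind, unless every problem in CLS is solvable in polynomial time.

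These are worst-case statements. The hard designs have entries of widely different sizes, and the results say nothing against reweighted methods on well-conditioned or random data. Algorithm 1 relies on the ellipsoid method and is meant to establish tractability. A practical method with the same guarantee remains to be found, and we leave open the complexity of first-order stationary points for $1<r<\infty$ with $r\ne2$.

\end{document}
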